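# Nonconvergence of Accelerated Algorithms for Multilinear Sparse Logistic Regression without a Momentum Cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Min proved that their algorithm APALM⁺ converges on $\ell_0$-constrained multilinear logistic regression when the momentum is capped by a constant $\beta_{\max}<1$. We show that the cap cannot be removed, even for their own model and step sizes. For $\beta_{\max}=1$, we construct matrix data and an open set of starting points from which the iterates travel forever around a closed curve of global minimizers. On the same data, the path length is $\Omega(\log\frac{1}{1-\beta_{\max}})$ as $\beta_{\max}\uparrow1$. We also construct a nonconvergent run for every schedule with $k(1-\beta_k)\to\alpha\in[3,\infty)$, which includes the FISTA weights of their second algorithm, APALM. In these examples the loss is real analytic and coercive, and the nonconvergent runs pass every objective test. The cause is the alternating sweep, which turns the curvature of a set of minimizers into a force along that set.

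## I. Introduction

Multilinear logistic regression classifies a tensor by contracting it with one weight vector per mode. Yang and Min [1] added $\ell_0$-constraints to this model and called it $\ell_0$-MLSR. Their solver extrapolates all variables, keeps the extrapolated point if the objective has not increased, and then performs one sweep of proximal alternating linearized minimization (PALM) [2]. Using the Kurdyka–Łojasiewicz (KŁ) property, they show that the whole sequence converges if the momentum satisfies $\beta_k\le\beta_{\max}<1$ [1, Theorem 5].

However, the intended range of the momentum reaches the edge of this hypothesis. The experiments in [1] take $\beta_{\max}=0.9999$. Remark 1 of [1] asserts that the method also succeeds with the FISTA weights [3], which tend to one. The single-block predecessors APGnc and APGnc⁺ use $\beta_k=k/(k+3)$ and a cap equal to one, respectively. For them, Li et al. [4] proved criticality of cluster points and rates for the objective values, but not convergence of the iterates. Related nonconvex convergence theorems restart the momentum [5] or restrict its size [6], [7], and the recent sequel [8] still imposes a cap below one after finitely many steps.

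For convex problems the picture is clearer. The iterates of FISTA converge in finite dimension, both with the weights of Chambolle and Dossal [9] and with the classical weights [10], [11]. Recent negative results concern infinite path length [12] and nonconvergence under weaker damping [13], [14] for the Nesterov flow, and failure of strong convergence in Hilbert space [15]. Closed curves of cluster points are known for a variable-smoothing splitting method [16] and for the gradient flow of smooth non-analytic functions [17]. Analyticity excludes them for gradient flow [17] and for PALM [2]. We know of no earlier example in which an objective-tested momentum method fails to converge on a coercive analytic function.

We construct such examples inside $\ell_0$-MLSR. Extrapolation along a curved set of minimizers leaves the set by an amount quadratic in the speed. Gradient steps would return the point orthogonally, whereas alternating sweeps return it obliquely. This produces a tangential force, quadratic in the velocity, which we can prescribe through the data. We use it on a torus to keep one angle rotating at speed of order $1/k$. The other angle slides down a flat potential and lowers the objective enough for every test to pass.

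The contributions are the following.

(1) With $\beta_{\max}=1$, APALM⁺ can fail to converge from an open set of starting points. The hypothesis $\beta_{\max}<1$ of [1] is therefore sharp. No bound on the path length is uniform in $\beta_{\max}<1$.

(2) APALM can fail to converge with the FISTA weights, and no larger damping constant $\alpha$ repairs this. Remark 1 of [1] therefore does not hold for convergence of the iterates.

(3) The examples use matrix inputs, and this order is the smallest possible: for vector inputs the iterates converge without a cap.

The tools are classical. Reduction to a manifold of equilibria is used in the spirit of [18], and the continuous-time limit is that of [19]. We analyze the limit with a Pohozaev function and Emden–Fowler variables, as is usual for Lane–Emden equations (see [20]), and finish with a Ważewski-type shooting argument.

## II. Symbol Definitions and Preliminaries

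| Notation | Definition |
|---|---|
| $\ell(t)$ | $\log(1+e^{-t})$ |
| $G(t)$ | $4\log\cosh(t/2)=t^2/2+O(t^4)$ |
| $z=(u,v,b)$ | the two weight vectors and the bias |
| $f\asymp g$ | $f/g$ lies between two positive constants |
| $s_k$ | $(1+\varepsilon k)^{-1/3}$, for a small parameter $\varepsilon>0$ |
| $\eta_k$ | $\varepsilon s_k^3$; note that $\eta_k\le\min(1/k,\ \varepsilon s_k)$ |

**Definition 1** (matrix $\ell_0$-MLSR). For matrices $\mathcal X_i$, labels $y_i\in\{-1,1\}$ and $\lambda>0$, let
$$H(z)=\sum_{i=1}^n\ell\big(y_i(u^{\top}\mathcal X_iv+b)\big)+\frac\lambda2\big(\|u\|^2+\|v\|^2\big).$$
The objective $J$ equals $H$ if $\|u\|_0,\|v\|_0\le d$, and $+\infty$ otherwise.

**Definition 2** (sweep). Let $\mathsf P$ keep $d$ entries of largest modulus. The map $\Phi(z)=(u^+,v^+,b^+)$ is given by
$$u^+=\mathsf P\Big(u-\frac{\nabla_uH(u,v,b)}{\tau_1}\Big),\quad v^+=\mathsf P\Big(v-\frac{\nabla_vH(u^+,v,b)}{\tau_2}\Big),\quad b^+=b-\frac{\partial_bH(u^+,v^+,b)}{\tau_3}.$$
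The constants are those of [1, Theorem 1]. For a fixed $\gamma>1$,
$$\tau_1=\gamma\Big(\sqrt2\sum_i(\|\mathcal X_iv\|+1)^2+\lambda\Big),\quad \tau_2=\gamma\Big(\sqrt2\sum_i(\|\mathcal X_i^{\top}u^+\|+1)^2+\lambda\Big),\quad \tau_3=4\sqrt2\gamma n.$$

**Definition 3** (algorithms). Start from $z^0=z^1$ and put $c^k=z^k+\beta_k(z^k-z^{k-1})$. If $J(c^k)\le J(z^k)$, the extrapolation is *accepted* and $z^{k+1}=\Phi(c^k)$. Otherwise $z^{k+1}=\Phi(z^k)$.

- APALM⁺ has a growth factor $\rho>1$. It sets $\beta_{k+1}=\min(\beta_{\max},\rho\beta_k)$ after an acceptance and $\beta_{k+1}=\beta_k/\rho$ after a rejection.
- APALM uses a prescribed sequence $\beta_k$. The FISTA weights of [1, Table II] are $\beta_{k+1}=(t_k-1)/t_{k+1}$, with $t_1=1$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. They satisfy $k(1-\beta_k)\to3$.

As in the convergence proof of [1], the momentum is the difference of consecutive outputs of the sweep.

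## III. Proposed Counterexamples

### A. Problem Statement

We ask whether the iterates must converge when the momentum is not bounded away from one. We say that a run *circles* a smooth closed curve $\Gamma$ of global minimizers of $J$ if

- every extrapolation is accepted;
- $J(z^k)-\min J\asymp k^{-8/3}$;
- the set of cluster points of $(z^k)$ is all of $\Gamma$.

**Theorem 1** (APALM⁺). *Fix $\gamma>1$, $\rho>1$ and $\beta_1\in(0,1)$. There are an instance of matrix $\ell_0$-MLSR, a curve $\Gamma$, a nonempty relatively open set $U\subset\operatorname{dom}J$ and constants $c,C>0$ such that, for every $z^1\in U$:*

*(i) if $\beta_{\max}=1$, the run circles $\Gamma$;*

*(ii) if $\beta_1\le\beta_{\max}<1$, then $\sum_k\|z^{k+1}-z^k\|\ge c\log\frac1{1-\beta_{\max}}-C$.*

**Theorem 2** (APALM). *Fix $\gamma>1$ and a sequence $\beta_k\in[0,1]$ with $k(1-\beta_k)\to\alpha\in[3,\infty)$. There are an instance of matrix $\ell_0$-MLSR, a curve $\Gamma$ and a starting point such that the run circles $\Gamma$.*

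We prove the theorems together, as Cases 1 and 2. Each case has a reference schedule $\bar\beta_k$, a constant $\alpha_0=\lim k(1-\bar\beta_k)$, and two quadratic forms depending on a parameter $a\ge0$.

| | $\bar\beta_k$ | $\alpha_0$ | $q_1(\omega,\Delta)$ | $q_2(\omega,\Delta)$ |
|---|---|---|---|---|
| Case 1 | $\min(1,\rho^{k-1}\beta_1)$ | $0$ | $-\omega^2+a\Delta^2$ | $-3\omega\Delta$ |
| Case 2 | $\beta_k$ | $\alpha$ | $\omega^2+a\Delta^2$ | $0$ |

In Case 1 we also set $\alpha=3$.

### B. The Proposed Data Set

The data depend on $a$ and on three parameters, chosen later in this order: a small $\sigma_0>0$, a large integer $L$, and a small $\varepsilon>0$. For $\nu\in\mathbb R^2$ put
$$Q(\nu)=\big(q_1(\nu_1,\nu_2/\sigma_0),\ \sigma_0\,q_2(\nu_1,\nu_2/\sigma_0)\big).$$

*The torus.* Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, let $\mathcal B=\{e_1,e_2,e_1+e_2,e_1-e_2\}$, and let $\mathcal N=\{2^lm:m\in\mathcal B,\ 0\le l\le L\}$. Put $r_{e_1}=r_{e_2}=1$, and $r_m=2^{-L}$ for the other $m\in\mathcal N$. Let $d=8L+9$, identify $\mathbb R^d$ with $\mathbb R\times\mathbb C^{\mathcal N}$, and call the real coordinate $x_0$. For $\vartheta=(\psi,\sigma)$ define
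$$x(\vartheta)=\big(1,\ (r_me^{\mathrm i\langle m,\vartheta\rangle})_{m\in\mathcal N}\big),\qquad \zeta(\vartheta)=(x(\vartheta),x(\vartheta),0).$$
Then $\|x\|^2=R:=3+(4L+2)4^{-L}$ and $\langle\partial_ix,\partial_jx\rangle=g\delta_{ij}$, where $g=5-2\cdot4^{-L}$. Set
$$\lambda=\frac2{1+e^R},\qquad\bar\tau=\gamma\Big(\sqrt2\,\big[2(\sqrt R+1)^2+4d+24\big]+\lambda\Big),\qquad\bar\mu=(2\bar\tau-\lambda)g-1 .$$

*The potential matrix.* Define $\xi\in\mathbb R^d$ by $\xi^{\top}x=x_0-\operatorname{Re}x_{e_2}$. Let $X_0=2\sqrt{\bar\mu}\,\sigma_0^{-3}\varepsilon\,\xi\xi^{\top}$.

*The steering matrices.* For $j=1,2$ choose real numbers $c_{jm}$, by a fixed linear rule, such that
$$\sum_{m\in\mathcal B}c_{jm}\langle m,\nu\rangle^2=-\bar\mu\,Q_j(\nu).$$
Let $X_j=K_j+D_j$. The skew matrix $K_j$ multiplies $x_{e_j}$ by $\mathrm i$. The diagonal matrix $D_j$ multiplies $x_{2^Lm}$ by $c_{jm}$ for $m\in\mathcal B$, and multiplies $x_0$ by $-4^{-L}\sum_mc_{jm}$. Each of the two sends all other coordinates to zero.

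*The constraint matrices.* Write $\hat x_m=x_m/r_m$. Consider the forms $|\hat x_{e_1}|^2-x_0^2$ and $|\hat x_{e_2}|^2-x_0^2$, together with the real and imaginary parts of
$$x_0\hat x_{e_1+e_2}-\hat x_{e_1}\hat x_{e_2},\qquad x_0\hat x_{e_1-e_2}-\hat x_{e_1}\overline{\hat x_{e_2}},\qquad x_0\hat x_{2m}-\hat x_m^2\quad(m,2m\in\mathcal N).$$
Let $X_3,\dots,X_{d-1}$ be the symmetric matrices of these $d-3$ quadratic forms, each rescaled to norm $2^{-L}$.

*The samples.* For each $X$ in the list $I,\pm X_0,\dots,\pm X_{d-1}$, include the samples $(X,+1)$ and $(-X,-1)$. Thus $n=4d+2$.

**Remark 1.** We work in dimension $d$, where $\mathsf P$ is the identity. The samples can be padded with any number of zero rows and columns, so that the $\ell_0$-constraints become proper restrictions. The padded weights stay zero, and the runs and minimizers are unchanged. After discarding starting points with a zero among the original weights, an open set of starting points remains relatively open in $\operatorname{dom}J$.

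Let $H_0$ be the function $H$ for $\varepsilon=0$. For this value of $\varepsilon$, define at $\zeta(\vartheta)$
$$A=\nabla^2H_0,\qquad M=\begin{pmatrix}\tau_1I&0&0\\A_{vu}&\tau_2I&0\\0&0&\tau_3\end{pmatrix},\qquad T=I-M^{-1}A,\qquad E(\vartheta)=\{h:\zeta'^{\top}Mh=0\}.$$

**Proposition 1.** *(i) The torus $\{\zeta(\vartheta)\}$ consists of global minimizers of $H_0$, and $\ker A$ is its tangent space. For every $\varepsilon$, the curve $\Gamma=\{\zeta(\psi,0):\psi\in\mathbb R\}$ consists of global minimizers of $H$, and $\min H=\min H_0$.*

*(ii) There is a smooth positive function $\mu(\vartheta)$ such that*
$$\zeta'^{\top}M\zeta'=\mu I_2,\qquad \zeta'^{\top}M\zeta''[\nu,\nu]=-\bar\mu\,Q(\nu).\tag{1}$$
*For fixed $\sigma_0$ and bounded $a$, $\mu/\bar\mu\to1$ uniformly as $L\to\infty$.*

*(iii) $E$ is a $T$-invariant complement of the tangent space, and the eigenvalues of $T|_E$ lie in $(0,1)$.*

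*Proof.* See Appendix A. ∎

The second identity in (1) is the source of the tangential force. Its left side would vanish if $M$ were a multiple of the identity, as it is for a gradient step.

By (iii), each point near the torus has unique smooth coordinates $z=\zeta(\vartheta)+h$, with $h\in E(\vartheta)$ small and $\vartheta$ taken modulo $2\pi$. The projection onto the tangent space along $E$ is
$$\Pi=\mu^{-1}\zeta'\zeta'^{\top}M,\qquad \Pi T=T\Pi=\Pi.\tag{2}$$

## IV. Nonconvergence Analysis

We first study the *free iteration* $z^{k+1}=\Phi(c^k)$, which omits the test. Its momentum is $\beta_k=\min(\beta_{\max},\bar\beta_k)$ in Case 1 and the given $\beta_k$ in Case 2. Write $z^k=\zeta(\vartheta_k)+h_k$, where $\vartheta_k=(\psi_k,\sigma_k)$ is lifted so that its increments are small. Put
$$S_k=\sigma_k/\sigma_0,\qquad\Delta_k=S_k-S_{k-1},\qquad\omega_k=\psi_k-\psi_{k-1}.$$
The proof establishes three properties.

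**Property 1.** (i) A limiting differential equation has a solution, starting from rest, in which $S$ decreases like $t^{-1/3}$.

(ii) This behavior survives discretization and small errors, while $\omega_k$ is kept of order $1/k$.

(iii) The free iteration is such a discretization, and all its extrapolations pass the test. It is therefore a run of the algorithm.

### A. The Limiting Equation

Consider
$$\ddot S+\frac{\alpha_0}t\dot S=q_2(\omega,\dot S)-S^7,\qquad\dot\omega+\frac{\alpha_0}t\omega=q_1(\omega,\dot S),\tag{3}$$
with $S(0)=1$ and $\dot S(0)=\omega(0)=0$. Its integral form has the bounded kernel $(t'/t)^{\alpha_0}$, $0<t'\le t$. Hence the solution exists locally, is unique, and depends continuously on $a$. In Case 2 the equation for $S$ involves neither $\omega$ nor $a$. Put $Y_*=((3\alpha-4)/9)^{1/6}$.

**Lemma 1.** *(i) In Case 2, and in Case 1 with $a=10^6$, $S$ exists for all $t>0$ and satisfies $S>0>\dot S$. Moreover,*
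$$(t^{1/3}S,\ t^{4/3}\dot S)\to(Y_*,\,-Y_*/3).$$
*In Case 1 we also have $t\omega\to1$.*

*(ii) In Case 2 there is $\bar a$ with the following property. For every $t_*\ge2$ there is $a_+\in(0,\bar a)$ such that $\omega$ exists on $[0,t_*]$ for all $a\in[0,a_+]$, and $t_*\omega(t_*)=\alpha+1$ for $a=a_+$.*

*Proof.* See Appendix B. ∎

### B. Stability under Discretization

An *$(\varepsilon,\delta)$-solution of length $N$* is a pair of sequences $(S_k,\omega_k)$ with $\Delta_1=\omega_1=0$ and $|S_1-1|\le\delta$ such that, for $1\le k<N$,
$$\begin{aligned}|\Delta_{k+1}-\bar\beta_k\Delta_k-q_2(\omega_k,\Delta_k)+\varepsilon^2S_k^7|&\le\delta s_k\eta_k^2,\\|\omega_{k+1}-\bar\beta_k\omega_k-q_1(\omega_k,\Delta_k)|&\le\delta\eta_k^2.\end{aligned}\tag{4}$$

**Lemma 2.** *There are $t_*\ge2$, $\delta\in(0,\frac12)$ and $B\ge1$ with the following property. Let $\mathcal I=\{10^6\}$ in Case 1 and $\mathcal I=[0,a_+]$ in Case 2. Let $\varepsilon$ be small, $a\in\mathcal I$ and $k_*=\lceil t_*/\varepsilon\rceil$. Take an $(\varepsilon,\delta)$-solution of any length $N$. In Case 2 assume that $k\omega_k\in[\alpha-2,\alpha]$ for $k_*\le k<N$. Then:*

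*(i) For $1\le k\le N$,*
$$\frac{s_k}B\le S_k\le Bs_k,\qquad\frac{(k-1)s_k\eta_k^2}B\le-\Delta_k\le Bks_k\eta_k^2,\qquad|\omega_k|\le Bk\eta_k^2.\tag{5}$$

*(ii) In Case 1, $k\omega_k\in[\frac12,2]$ for $k_*\le k\le N$.*

*(iii) In Case 2 with $N\ge k_*$, we have $k_*\omega_{k_*}<\alpha-2$ if $a=0$, and $k_*\omega_{k_*}>\alpha$ if $a=a_+$. If $k_*\le k<N$ and $k\omega_k$ is an endpoint of $[\alpha-2,\alpha]$, then $(k+1)\omega_{k+1}$ lies strictly outside the interval on that side.*

*Proof.* See Appendix C. ∎

### C. Tracking and Acceptance

Let $V=H-H_0$ and $p(\vartheta)=\nabla V(\zeta(\vartheta))$. Let $\bar h(\vartheta)\in E(\vartheta)$ be the unique solution of $\bar h=T\bar h-(I-\Pi)M^{-1}p$. Define the open set
$$U=\{\zeta(\vartheta)+h:\ |\sigma/\sigma_0-1|<\delta,\ h\in E(\vartheta),\ \|h-\bar h(\vartheta)\|<\varepsilon^3\}.$$

**Lemma 3.** *Choose $\sigma_0$ small, then $L$ large, then $\varepsilon$ small, independently of $a\in\mathcal I$ and $\beta_{\max}$. There is a constant $B'$ such that every free iteration started in $U$ satisfies the following for $N=1,2,\dots$:*

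*(i) $(S_k,\omega_k)_{k\le N}$ is an $(\varepsilon,\delta)$-solution and $\|h_N\|\le B'\eta_N^2$;*

*(ii) $H(c^N)\le H(z^N)$.*

*In Case 1 this holds as long as $N(1-\beta_{\max})\le\delta/(4B)$. In Case 2 it holds up to and including the first $N\ge k_*$ with $N\omega_N\notin[\alpha-2,\alpha]$, and for all $N$ if there is no such index.*

*Proof.* See Appendix D. ∎

### D. Failure of Global Convergence

*Proof of Theorem 1.* Let $\beta_{\max}=1$. Lemma 3 applies for all $N$, so the free iteration is the run of APALM⁺ and every extrapolation is accepted. By (5), $\sigma_k\asymp k^{-1/3}$, and by Lemma 3, $h_k=O(k^{-2})$. By Lemma 2(ii), $\psi_k\to\infty$ with increments tending to zero. Hence the cluster set is $\Gamma$. The expansion (12) in Appendix D gives
$$J(z^k)-\min J=V(\zeta(\vartheta_k))+O(k^{-4})\asymp\sigma_k^8\asymp k^{-8/3}.$$

For $\beta_{\max}<1$, Lemma 3 applies while $k\le\delta/(4B(1-\beta_{\max}))$. For such $k\ge k_*$, the coordinate $u_{e_1}$ shows that
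$$\|z^k-z^{k-1}\|\ge2\sin(\omega_k/2)-O(\eta_k^2)\ge\frac1{4k}.$$
Summing over $k$ proves (ii). ∎

*Proof of Theorem 2.* For $a\in[0,a_+]$, start the free iteration at $\zeta(0,\sigma_0)+\bar h(0,\sigma_0)$. Each iterate depends continuously on $a$. Let $N(a)\le\infty$ be the first $k\ge k_*$ with $k\omega_k\notin[\alpha-2,\alpha]$. Let $\mathcal I_-$ and $\mathcal I_+$ be the sets of $a$ for which this exit occurs below and above the interval. By Lemma 2(iii), $0\in\mathcal I_-$ and $a_+\in\mathcal I_+$.

Let $a\in\mathcal I_-$. By Lemma 2(iii), $k\omega_k<\alpha$ for $k_*\le k\le N(a)$. Also $k\omega_k<\alpha-2$ at $k=N(a)$. These finitely many strict inequalities persist for nearby parameters, so $\mathcal I_-$ is relatively open. The same holds for $\mathcal I_+$.

Since $[0,a_+]$ is connected, some $a$ lies in neither set. For this $a$, Lemma 3 applies for all $N$, and $1\le k\omega_k\le\alpha$ for all $k\ge k_*$. We conclude as in Theorem 1(i). ∎

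The last result shows that at least two weight vectors are needed.

**Proposition 2.** *Suppose that the samples are vectors, so that there is one weight vector, and that both labels occur. Then the iterates converge for every choice of $\beta_k\in[0,1]$.*

*Proof.* We use [1, Theorems 2 and 4], whose proofs do not use the cap. They give that the distance from $z^{k+1}$ to the input of the sweep tends to zero and that all cluster points are critical. The iterates are bounded by coercivity. A critical point minimizes the strictly convex restriction of $H$ to its own support, so there are finitely many of them. It therefore suffices to show that $w_k=z^k-z^{k-1}\to0$.

We have $w_{k+1}=\beta_k'w_k+o(1)$ with $\beta'_k\in\{0,\beta_k\}$. Suppose that $\limsup\|w_k\|>0$, and take a subsequence attaining this limit. Along it, $\beta'_{k-1}\to1$ and $w_{k-1}=w_k+o(1)$. Repeating the argument gives $z^k-z^{k-j}=jw_k+o(1)$ for every fixed $j$. This contradicts boundedness. ∎

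## V. Conclusion

The condition $\beta_{\max}<1$ in the convergence theorem of [1] is sharp for $\ell_0$-MLSR itself. Analyticity, coercivity and the objective test cannot replace it, and the theorem does not extend to the FISTA weights.

The examples are worst-case constructions with degenerate minimizers, and the objective values still converge to the optimum. Theorem 2 provides one starting point, whereas Theorem 1 provides an open set. We have not treated schedules with $0<\alpha<3$, and we do not know whether the logarithm in Theorem 1(ii) is the worst possible growth.

## Appendix: Proofs for the Nonconvergence Analysis

### A. Proof of Proposition 1

(i) The two samples attached to $X$ contribute $\ell(u^{\top}Xv+b)+\ell(u^{\top}Xv-b)$. So $H$ is even and strictly convex in $b$. It is minimized over $b$ at $b=0$, where the mixed second derivatives with $b$ vanish. With $F(t)=2\ell(t)+\lambda t$,
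$$H(u,v,0)=\text{const}+F(u^{\top}v)+\frac\lambda2\|u-v\|^2+\sum_{j=0}^{d-1}G(u^{\top}X_jv).\tag{6}$$
We have $F''>0$ and $F'(R)=0$. On the torus, $x^{\top}X_jx=0$ for all $j\ge1$, and on $\Gamma$ also $x^{\top}X_0x=0$. So all terms of (6) are minimized simultaneously on $\Gamma$, and on the whole torus if $\varepsilon=0$.

By (6), a vector in $\ker A$ has the form $(w,w,0)$, with $x^{\top}w=0$ and $x^{\top}X_jw=0$ for $j\ge3$. The constraint forms have independent differentials, because the first two fix $|x_{e_1}|$ and $|x_{e_2}|$ and each later pair solves for a new complex coordinate. Their common kernel is therefore spanned by $x,\partial_1x,\partial_2x$. Hence $w$ is tangent to the torus. Conversely, tangent vectors to a manifold of minimizers lie in $\ker A$.

(ii) From (6),
$$A_{uu}=\lambda I+F''(R)\,xx^{\top}+\sum_{i\ge1}(X_ix)(X_ix)^{\top}.\tag{7}$$
The vector $\partial_jx$ is orthogonal to $x$, to $D_1x$ and $D_2x$, and to $X_ix$ for $i\ge3$. Also $\langle\partial_jx,K_ix\rangle=\delta_{ij}$. Thus $A_{uu}\partial_jx=\lambda\partial_jx+X_jx$.

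Since $A\,\partial_j\zeta=0$, we have $A_{uv}\partial_jx=-A_{uu}\partial_jx$. It follows that, for every $w\in\mathbb R^d$,
$$\partial_j\zeta^{\top}M(w,w,0)=(\tau_1+\tau_2-\lambda)\langle\partial_jx,w\rangle-\langle X_jx,w\rangle.$$
Taking $w=\partial_ix$ gives the first identity in (1), with $\mu=(\tau_1+\tau_2-\lambda)g-1$.

Now take $w=x''[\nu,\nu]$, whose complex coordinates are $-\langle m,\nu\rangle^2x_m$. It is orthogonal to $\partial_jx$ and to $K_jx$, and
$$-\langle D_jx,w\rangle=\sum_{m\in\mathcal B}c_{jm}\langle2^Lm,\nu\rangle^24^{-L}=-\bar\mu\,Q_j(\nu).$$
This is the second identity.

For $j\ge1$ the vectors $X_jx$ and $X_j^{\top}x$ do not vanish, so $\tau_1,\tau_2$ are smooth near the torus when $\varepsilon=0$. They would both equal $\bar\tau$ on the torus if $D_1$, $D_2$ and the constraint matrices were zero. We have $\bar\mu\asymp L$ and $\|D_jx\|=O(L2^{-L})$, and there are $O(L)$ constraint matrices of norm $2^{-L}$. Hence $\tau_i-\bar\tau=O(L2^{-L})$ for $i=1,2$, and $\mu/\bar\mu\to1$.

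(iii) By (1), $E$ is a complement of the tangent space. It is invariant because $\zeta'^{\top}MT=\zeta'^{\top}M$. The bias decouples and contributes the eigenvalue $1-A_{bb}/\tau_3\in(0,1)$.

On the $(u,v)$ variables, let $P_u,P_v$ be the coordinate projections. Then
$$A^{1/2}T=\big(I-A^{1/2}P_vA^{1/2}/\tau_2\big)\big(I-A^{1/2}P_uA^{1/2}/\tau_1\big)A^{1/2}.$$
By (7) and its analogue for $v$, $\|A_{uu}\|<\tau_1$ and $\|A_{vv}\|<\tau_2$. The two factors in parentheses are therefore positive definite contractions, and their product has its eigenvalues in $(0,1]$. Since $A^{1/2}$ is injective on $E$, the same holds for $T|_E$. Finally, $Th=h$ implies $Ah=0$, which excludes the eigenvalue $1$ on $E$. ∎

### B. Proof of Lemma 1

(i) In Case 1 put $\Omega=\omega$, $\chi=\exp\int_0^t\omega$ and $a'=a$. In Case 2 put $\Omega=1/t$, $\chi=t$ and $a'=0$. In both cases
$$\ddot S+\alpha\Omega\dot S+S^7=0,\qquad\dot\Omega=a'\dot S^2-\Omega^2,\qquad\dot\chi=\Omega\chi,\qquad\ddot\chi=a'\dot S^2\chi .$$
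Thus $\Omega>0$ for $t>0$, and $\dot S^2/2+S^8/8$ decreases from $1/8$. This gives global existence. From $(\chi^\alpha\dot S)^{\cdot}=-\chi^\alpha S^7$ we get $|\dot S|\le t$, and $\dot S<0$ as long as $S>0$.

*Positivity.* Let $\kappa=(\alpha-1)/2$ and $\mathcal P=\dot S^2/2+S^8/8+\kappa\Omega S\dot S$. Differentiation gives
$$(\chi^{\alpha+1}\mathcal P)^{\cdot}=\chi^{\alpha+1}\Big(-\frac{3\alpha-5}8\,\Omega S^8+\kappa a'S\dot S^3\Big),$$
which is negative as long as $S>0$.

We claim that $\mathcal P$ becomes negative before $S$ can vanish. In Case 2 this holds because $\chi^{\alpha+1}\mathcal P\to0$ as $t\to0$. In Case 1, suppose that $\mathcal P\ge0$ on $[0,\frac1{10}]$, where $S\ge0.995$. Then $\omega|\dot S|\le1/(8S)$, so $-\ddot S\ge\frac12$. It follows that $|\dot S|\ge t/2$ and $\omega\le1/t$. Integrating $\dot\omega\ge10^6t^2/4-t^{-2}$ over $[\frac1{20},\frac1{10}]$ gives $\omega(\frac1{10})>60$, a contradiction.

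At a zero of $S$ we would have $\mathcal P\ge0$. Hence $S>0$ for all time, and $\chi^{\alpha+1}\mathcal P\le-c<0$ for large $t$. From $\mathcal P<0$ we obtain
$$|\dot S|\le2\kappa\Omega S,\qquad S^6\le4\kappa^2\Omega^2.\tag{8}$$

*The damping coefficient.* In Case 1, (8) gives $0\le(\log\dot\chi)^{\cdot}=a\dot S^2/\omega\le-2aS\dot S$, which is integrable. So $\dot\chi$ has a finite positive limit and $t\omega\to1$. By (8) again, $S=O(t^{-1/3})$ and $(1/\omega)^{\cdot}=1+O(S^2)$. Thus in both cases $\chi\asymp t$ and $t\Omega=1+O(t^{-2/3})$ as $t\to\infty$.

*The limit.* Put $Y=t^{1/3}S$ and $Z=t^{4/3}\dot S$, which are bounded by (8). With primes denoting derivatives in $\log t$, we have $Y'=Y/3+Z$ and
$$Y''+(\alpha-\tfrac53)Y'-Y_*^6Y+Y^7=O(t^{-2/3}).\tag{9}$$
Multiplying by $Y'$ and integrating shows that $Y'$ is square integrable in $\log t$. As $Y''$ is bounded, $Y'\to0$. The limit set is connected and invariant for the unforced equation, so it is a single equilibrium. Hence $Y\to Y_*$ or $Y\to0$.

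Suppose that $Y\to0$. The function $P=-Z/Y$ is bounded by (8) and satisfies $P'=P(P-2\kappa)+o(1)$. So $P\to0$ or $P\to2\kappa$.

- If $P\to0$, then $Y'/Y\to\frac13$, which contradicts $Y\to0$.
- If $P\to2\kappa$, then $S=t^{1-\alpha+o(1)}$. Thus $|\chi^{\alpha+1}\mathcal P|=O(t^{\alpha-1}S^2)\to0$, which contradicts $\chi^{\alpha+1}\mathcal P\le-c$.

Hence $(Y,Z)\to(Y_*,-Y_*/3)$.

(ii) Let $\varphi$ solve $\ddot\varphi+\frac\alpha t\dot\varphi+a\dot S^2\varphi=0$ with $\varphi(0)=1$ and $\dot\varphi(0)=0$. Then $\omega=-\dot\varphi/\varphi$ up to the first zero of $\varphi$. Since $\dot S\ne0$ on $[1,2]$, Sturm comparison gives a value $\bar a$ for which $\varphi$ vanishes somewhere in $[1,2]$.

Let $a_c\in(0,\bar a]$ be the least $a\ge0$ for which $\varphi$ vanishes in $(0,t_*]$. Zeros are simple, so an interior zero would persist for slightly smaller $a$. For $a=a_c$ the only zero is therefore $t_*$. It follows that $\omega(t_*)$ is continuous on $[0,a_c)$, equals $0$ at $a=0$, and tends to $+\infty$ as $a\uparrow a_c$. The intermediate value theorem gives $a_+$. ∎

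### C. Proof of Lemma 2

In Case 1 put $\bar a=10^6$.

*Indices $k\ge k_*$.* Put $Y_k=(\varepsilon k)^{1/3}S_k$, $Z_k=(\varepsilon k)^{1/3}k\Delta_k$ and $W_k=k\omega_k$. While these lie in a fixed bounded set, (4) gives
$$(Y,Z,W)_{k+1}=(Y,Z,W)_k+\frac1k\big(\mathcal F(Y_k,Z_k,W_k)+\mathbf e_k\big),$$
where
$$\mathcal F=\begin{cases}\big(Y/3+Z,\ (\frac43-3W)Z-Y^7,\ W-W^2\big)&\text{in Case 1},\\[2pt]\big(Y/3+Z,\ (\frac43-\alpha)Z-Y^7,\ W^2-(\alpha-1)W\big)&\text{in Case 2}.\end{cases}$$
The error satisfies $\|\mathbf e_k\|\le C(\delta+\bar a\,t_*^{-2/3})+o(1)$. Here $C$ does not depend on $t_*$ or $\delta$, and $o(1)\to0$ as $\varepsilon\to0$, uniformly in $k\ge k_*$.

The linearization of the unforced equation (9) at $Y_*$ has positive damping and positive stiffness. So $(Y_*,-Y_*/3)$ is a linearly stable equilibrium of the first two components in Case 2. Likewise, $(Y_*,-Y_*/3,1)$ is a linearly stable equilibrium in Case 1.

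In a suitable Euclidean norm, an unperturbed step near this equilibrium multiplies the distance to it by at most $1-c/k$, for large $k$. Choose a small closed ball $\mathcal E$ around the equilibrium on which $Y>0>Z$ and, in Case 1, $W\in[\frac12,2]$. There is $e_0\in(0,\frac12]$ such that the perturbed steps preserve $\mathcal E$ whenever $\|\mathbf e_k\|\le e_0$ and $k$ is large.

By Lemma 1(i), we can fix $t_*\ge2$ such that the rescaled solution of (3) at time $t_*$ is interior to $\mathcal E$ and $C\bar a\,t_*^{-2/3}\le e_0/2$. This also fixes $a_+$. For small $\delta$ and $\varepsilon$ we then have $\|\mathbf e_k\|\le e_0$.

*Indices $k\le k_*$.* Let $\pi_{jk}=\prod_{i=j+1}^k\bar\beta_i\in[0,1]$. Summing (4) gives
$$\Delta_{k+1}=\sum_{j\le k}\pi_{jk}\big(q_2(\omega_j,\Delta_j)-\varepsilon^2S_j^7+O(\delta\varepsilon^2)\big),\qquad\omega_{k+1}=\sum_{j\le k}\pi_{jk}\big(q_1(\omega_j,\Delta_j)+O(\delta\varepsilon^2)\big).$$
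As $j\to\infty$, $\pi_{jk}-(j/k)^{\alpha_0}\to0$ uniformly in $k\ge j$. After division by $\varepsilon$, these sums are thus Riemann sums for the integral form of (3). The discrete Gronwall inequality yields
$$(S_k,\ \Delta_k/\varepsilon,\ \omega_k/\varepsilon)-(S,\dot S,\omega)(\varepsilon k)\to0\qquad\text{as }\varepsilon,\delta\to0,$$
uniformly in $k\le\min(N,k_*)$ and $a\in\mathcal I$.

Fix $\delta$ small. If $N\ge k_*$, the state at $k_*$ then lies in $\mathcal E$, and the first assertion of (iii) holds.

In this range of $k$ we have $S_k\asymp s_k\asymp1$, $\eta_k\asymp\varepsilon$ and $\omega_k,\Delta_k=O(\varepsilon)$. The second sum gives $\omega_k=O(\varepsilon^2k)$. We may assume that $\delta$ is less than half the lower bound for $S_j^7$. In Case 2 the first sum then gives
$$-\Delta_{k+1}\asymp\varepsilon^2\sum_{j\le k}\pi_{jk}\asymp\varepsilon^2k.$$
In Case 1, absorb $q_2$ by replacing $\pi_{jk}$ with $\prod_{i=j+1}^k(\bar\beta_i-3\omega_i)\asymp1$. The same estimate follows. This proves (5) for $k\le k_*$.

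*Conclusion.* The state stays in $\mathcal E$ for $k_*\le k\le N$, which proves (ii). In this range $s_k\asymp(\varepsilon k)^{-1/3}$ and $\eta_k\asymp1/k$. Also $W_k$ is bounded, including at $k=N$. So (5) holds here too. In Case 2, the third component of $\mathcal F$ is at most $-1$ at $W=\alpha-2$ and at least $3$ at $W=\alpha$. Since $e_0\le\frac12$, the second assertion of (iii) follows. ∎

### D. Proof of Lemma 3

Constants in $O(\cdot)$ may depend on $\sigma_0$, $L$, $B$ and $B'$. They do not depend on $\varepsilon$, $k$, $a$, $\beta_{\max}$ or the starting point. We abbreviate $s=s_k$ and $\eta=\eta_k$, and use $\varepsilon^2s^7=s\eta^2$ and $\eta^3\le\varepsilon s\eta^2$.

*Step 1: one sweep.* With $f=u^{\top}X_0v$,
$$V=\tfrac12G(b+f)+\tfrac12G(b-f)-G(b)=\tfrac12f^2\big(1+O(f^2+b^2)\big),$$
where the last factor is analytic.

Consider a point $\zeta(\vartheta)+h$ with $\sigma=O(s)$ and $h=O(\eta^2)$; here $h$ need not lie in $E$. At such a point $\xi^{\top}u$ and $\xi^{\top}v$ are $O(s^2)$. Hence $\nabla V=O(\eta^2)$ and $\nabla^2V=O(\varepsilon^2s^4)$. It follows that $\nabla H=Ah+p+O(\varepsilon s\eta^2)$ there. The constants $\tau_1,\tau_2$ differ from those in $M$ by $O(\varepsilon s^2)$. Applying these facts to the three updates in turn gives
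$$\Phi(\zeta(\vartheta)+h)=\zeta(\vartheta)+Th-M^{-1}p+O(\varepsilon s\eta^2).\tag{10}$$
Changing the argument of $T$, $M$ and $p$ by $O(\eta)$ does not increase the order of this error.

On the torus, $V=G\big(2\sqrt{\bar\mu}\,\sigma_0^{-3}\varepsilon(1-\cos\sigma)^2\big)$. Let $\Lambda(\sigma)=8\sigma^{-7}(1-\cos\sigma)^3\sin\sigma$, which tends to $1$ as $\sigma\to0$. With $S=\sigma/\sigma_0$,
$$\zeta'^{\top}p=\nabla_\vartheta(V\circ\zeta)=\Big(0,\ \bar\mu\sigma_0\varepsilon^2S^7\Lambda(\sigma)\big(1+O(\varepsilon^2)\big)\Big).\tag{11}$$
The same derivative bounds give
$$H(\zeta(\vartheta)+h)=\min H+V(\zeta(\vartheta))+p^{\top}h+\tfrac12h^{\top}Ah+O(\varepsilon\eta^4).\tag{12}$$
Here too the argument of $p$ and $A$ may be changed by $O(\eta)$.

*Step 2: the angles.* We prove (i) by induction. It holds for $N=1$, because $h_0=h_1=O(\varepsilon^2)$. Assume that it holds up to $k$ and that $k+1$ is in the stated range. Lemma 2 gives (5) up to $k$.

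Write $\nu_k=\vartheta_k-\vartheta_{k-1}$. Then $\nu_k=O(k\eta^2)=O(\eta)$ and $1-\beta_k=O(1/k)$. Taylor expansion at $\vartheta_k$ gives
$$c^k=\zeta(\vartheta_k+\beta_k\nu_k)+\tilde h_k,\qquad\tilde h_k=(1+\beta_k)h_k-\beta_kh_{k-1}-\zeta''[\nu_k,\nu_k]+O(\eta^3).\tag{13}$$
The exact coefficient of $-\zeta''$ is $(\beta_k+\beta_k^2)/2$. We replaced it by $1$ at a cost $O(\|\nu_k\|^2/k)=O(\eta^3)$.

Apply (10) to (13), and split the displacement from $\zeta(\vartheta_k+\beta_k\nu_k)$ using $\Pi$. With all matrices and $p$ evaluated at $\vartheta_k$, we obtain
$$\zeta'(\nu_{k+1}-\beta_k\nu_k)=\Pi\big(\tilde h_k-M^{-1}p\big)+O(\varepsilon s\eta^2),\tag{14}$$
$$h_{k+1}=(I-\Pi)\big(T\tilde h_k-M^{-1}p\big)+O(\varepsilon s\eta^2).\tag{15}$$
Now $\Pi h_k=0$ and $\Pi h_{k-1}=O(\eta^3)$. Substituting (1), (2) and (11) into (14) gives
$$\nu_{k+1}=\beta_k\nu_k+\frac{\bar\mu}{\mu(\vartheta_k)}\Big(Q(\nu_k)-\big(0,\ \sigma_0\varepsilon^2S_k^7\Lambda(\sigma_k)\big)\Big)+O(\varepsilon s\eta^2).\tag{16}$$

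Divide the second component by $\sigma_0$ and compare with (4). By (5), $|q_1|\le C\eta^2$ and $|q_2|+\varepsilon^2S_k^7\le Cs\eta^2$, where $C$ depends only on $B$ and $\mathcal I$. There are four discrepancies, and each uses at most a quarter of the error allowed in (4).

1. Replacing $\Lambda(\sigma_k)$ by $1$ does so if $\sigma_0$ is small, because $0<\sigma_k\le B\sigma_0$.
2. Replacing $\bar\mu/\mu$ by $1$ does so if $L$ is then large, by Proposition 1(ii).
3. Replacing $\beta_k$ by $\bar\beta_k$ does so by (5), because $|\beta_k-\bar\beta_k|\le\delta/(4Bk)$.
4. The remainder in (16) does so if $\varepsilon$ is finally small.

Thus (4) holds at index $k$.

*Step 3: the transverse component.* Let $T_E=(I-\Pi)T$ and
$$\mathcal C(\vartheta,\beta)=\begin{pmatrix}(1+\beta)T_E&-\beta T_E\\I&0\end{pmatrix}.$$
By (13) and (15), the vector $(h_{k+1},h_k)$ equals $\mathcal C(\vartheta_k,\beta_k)(h_k,h_{k-1})$ plus a term of norm at most $(C_1+O(\varepsilon))\eta^2$. The constant $C_1$ does not depend on $B'$.

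Every eigenvalue $w$ of $T_E$ lies in $[0,1)$. The corresponding eigenvalues of $\mathcal C(\vartheta,1)$ are the roots of $y^2-2wy+w$, which have modulus $\sqrt w<1$. By compactness there is an integer $j_0$ with $\|\mathcal C(\vartheta,1)^{j_0}\|\le\frac14$ for all $\vartheta$ and all $a\in\mathcal I$.

Recall that $1-\beta_j=O(1/j)$ and $\nu_j=O(\varepsilon)$. So, for small $\varepsilon$, any product of $j_0$ consecutive matrices $\mathcal C(\vartheta_j,\beta_j)$ beyond a fixed index has norm at most $\frac12$. Every product of $l$ consecutive matrices therefore has norm at most $C_22^{-l/j_0}$.

Since $\eta_j/\eta_{j+1}\le1+\varepsilon$, summing the recursion gives $\|h_{k+1}\|\le C_3\eta_{k+1}^2$ for small $\varepsilon$. The constant $C_3$ does not depend on $B'$. We take $B'\ge C_3$, large enough for the initial step as well, and only then fix $\varepsilon$. This completes the induction.

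*Step 4: acceptance.* If $k=1$ or $\beta_k=0$, then $c^k=z^k$. The nonzero values of $\beta_k$ are bounded below by a positive constant. For the remaining $k$, (12) and (13) give
$$H(c^k)-H(z^k)=V(\zeta(\vartheta_k+\beta_k\nu_k))-V(\zeta(\vartheta_k))+O\big(\eta^2\|\tilde h_k-h_k\|+\varepsilon\eta^4\big).$$
By (5) and (11), $\partial_\sigma(V\circ\zeta)\ge cs\eta^2$ between the two angles, and $\beta_k\sigma_0\Delta_k\le-cks\eta^2$. Hence
$$H(c^k)-H(z^k)\le-c^2ks^2\eta^4+O\big(\eta^2\|\tilde h_k-h_k\|+\varepsilon\eta^4\big).\tag{17}$$

The remainder is always $O(\eta^4)$, and $ks^2\ge k(1+k)^{-2/3}$. So the right side of (17) is negative for $k>K_0$, where $K_0$ does not depend on $\varepsilon$.

For $k\le K_0$ we have $\nu_k=O(\varepsilon^2)$. By (13), (15) and the definition of $\bar h$, induction on $k$ shows that both $h_k$ and $\tilde h_k$ equal $\bar h(\vartheta_1)+O(\varepsilon^3)$. The remainder in (17) is then $O(\varepsilon^5)$, while the negative term has order $\varepsilon^4$. This proves (ii) for small $\varepsilon$. ∎
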